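\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\aic}{AIC}
\DeclareMathOperator{\rank}{rank}
\newcommand{\gaic}[1]{\aic^{(#1)}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\convas}{\xrightarrow{\mathrm{a.s.}}}
\let\hat\widehat
\let\tilde\widetilde

\title[The actual AIC in the spiked Wigner model]{Log-concavity, entropy and the actual AIC in the spiked Wigner model}
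\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We observe a spiked Wigner matrix
\[
 X=\sum_{i=1}^k\lambda_iu_iu_i^\top+\frac{1}{\sqrt N}W,
\]
where the entries of $W$ have a known symmetric density $p$. We estimate $k$ by an AIC-type criterion with penalty $\gamma$ per parameter. The usual Gaussian proxy is replaced by the actual likelihood, maximised over all positive semi-definite matrices of a given rank. Fits that concentrate on a few rows then compete with the spectral fit at leading order, and the outcome depends on the shape of $p$. If $p$ is log-concave, with a mild growth condition, and the $u_i$ form a uniformly random frame, we find the limit of the maximised log-likelihood. The critical penalty is exactly $\gamma=2$, and $\gamma=2+1/\log N$ is strongly consistent down to the Fisher information threshold. Without log-concavity no universal penalty exists: for smooth densities with exponential tails, the largest model is selected whenever $\gamma<2\kappa$, where $\kappa$ is the Shannon entropy of $p$ minus its min-entropy. The Laplace law lies on the boundary $\kappa=1$. For this law, the criterion consistently counts sparse spikes of any fixed positive strength, although it makes no use of sparsity. The main tool is an inequality for log-concave measures, which we prove with a stationary Langevin diffusion.
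\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The Akaike Information Criterion (AIC) \cite{Aka} charges $2$ for each parameter, whatever the law of the noise. In regular models of fixed dimension this universality comes from the quadratic expansion of the log-likelihood. When the number of parameters grows, the expansion may fail, and likelihood ratios need not keep their classical size (see, e.g., \cite{SCC}).

For spiked models, sharp results on AIC have been obtained with the Gaussian likelihood, whose maximum is a function of the eigenvalues. The spiked covariance model is treated in \cite{BCF,CMC}. For the spiked Wigner model with noise variance $\sigma^2$, Mukherjee \cite{Muk} studied the criteria
\[
 \gaic{\gamma}=-2\,(\text{maximised log-likelihood})+\gamma\,(\text{number of parameters}).
\]
He showed that $\gamma=2$ is critical, and that a penalty slightly above $2$ counts the spikes exceeding the Baik--Ben Arous--P\'ech\'e (BBP) threshold $\sigma$. For non-Gaussian noise he retains the Gaussian scores as ``a proxy for the actual AIC''.

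The proxy loses information. Applying the score function to each entry lowers the spectral threshold from $\sigma$ to $\tau=F^{-1/2}$, where $F$ is the Fisher information of the noise \cite{LKZ,PWBM,JCL}. For one uniformly random spike and sufficiently smooth noise, consistent detection below $\tau$ is impossible \cite{PWBM}. Non-Gaussian likelihoods themselves have been analysed under entrywise constraints. The closest work is that of Grant, Jagannath and Ko \cite{GJK}, who build on \cite{GKKZ}. They give a variational formula for the maximum of a smooth rank-one likelihood when the rescaled coordinates of the spike are confined to a compact set. For generalised latent factor models, Chen and Li \cite{CL} select the rank with bounded parameters and a logarithmically growing penalty per parameter.

In this article, we ask what the actual AIC does on the models of \cite{Muk}, which have no entrywise constraint. The quadratic expansion cannot answer this. A rank-one matrix with one very large coordinate can reproduce an entire row of the data. This raises the log-likelihood by about $\kappa N$, where $\kappa$ is the gap between the Shannon entropy and the min-entropy of the noise. On pure noise, the best delocalised fit gains about $N$. The two gains have the same order, and a fit may try to collect both.

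We show that for log-concave noise no such combination gains more than $N$. With uniformly random spikes, the first order theory of \cite{Muk} then holds for the actual AIC, with $\tau$ in place of $\sigma$. No smoothness is needed, so least absolute deviations are covered. Outside the log-concave class this can fail badly. For every $\gamma$ there is a smooth unimodal density with exponential tails under which the actual $\gaic{\gamma}$ selects the largest model on offer, while the Gaussian proxy continues to work. The Laplace law is log-concave and has $\kappa=1$, so that the two kinds of fit tie. Because of this tie, the threshold for sparse spikes disappears altogether.

Section~\ref{sec:set-up} defines the criteria and states the main results, along with the inequality behind them. Section~\ref{sec:sparse} deals with sparse spikes, and Section~\ref{sec:conc} lists what remains open. The proofs are in Appendix~\ref{sec:proofs}.

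\section{Set-up and main results}\label{sec:set-up}
\subsection{The model and the criteria}
Let
\[
 X=A+\frac{1}{\sqrt N}W,\qquad A=\sum_{i=1}^k\lambda_iu_iu_i^\top,
\]
where the $u_i\in\bR^N$ are orthonormal, $W$ is symmetric, and the $W_{ab}$, $a\le b$, are i.i.d.\ with a known density $p=e^{-V}$ of variance $\sigma^2$. We write $w$ for a generic variable with density $p$. The rank $k\ge0$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_k>0$ and the number $q>k$ of candidate models do not depend on $N$. We set $\lambda_i=0$ for $i>k$.

Up to a constant not depending on $j$, the maximised log-likelihood at rank $j$ is
\[
 \cL_j=\sup\Big\{\sum_{a\le b}\log p\big(\sqrt N(X_{ab}-B_{ab})\big): B\succeq0,\ \rank B\le j\Big\}.
\]
The scores and the estimator of $k$ are
\[
 \gaic{\gamma}_j=-2\cL_j+\gamma\Big(Nj-\frac{j(j-1)}2\Big),\qquad \hat k_\gamma\in\arg\min_{0\le j<q}\gaic{\gamma}_j .
\]
An estimator $\hat k$ is \emph{strongly consistent} if $\hat k\convas k$. Our almost sure statements hold for any coupling of the different values of $N$.

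\begin{assumption}[Noise]\label{a:noise}
The function $V:\bR\to\bR$ is even, locally Lipschitz and non-decreasing on $[0,\infty)$. Moreover, $\liminf_{y\to\infty}V(y)/y>0$, and $|V'|\le C(1+|V|)$ almost everywhere for some constant $C$.
\end{assumption}

This assumption is in force throughout. Two functionals of $p$ will appear:
\[
 \tau:=\big(\bE V'(w)^2\big)^{-1/2},\qquad \kappa:=\bE V(w)-V(0)=-\int p\log p+\log\|p\|_\infty .
\]
By the Cram\'er--Rao inequality, $\tau\le\sigma$, with equality only for Gaussian noise. Table~\ref{table:1} lists some log-concave examples. The densities proportional to $e^{-c|y|^\beta}$, $\beta\ge1$, are further examples.

\begin{table}[h]
\centering
\caption{Some log-concave laws satisfying Assumption~\ref{a:noise}.}\label{table:1}
\begin{tabular}{lcccc}
\toprule
 & Gaussian & logistic & hyperbolic secant & Laplace\\
\midrule
$\tau/\sigma$ & $1$ & $3/\pi$ & $2\sqrt2/\pi$ & $1/\sqrt2$\\
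$\kappa$ & $1/2$ & $2-\log4$ & $\log 2$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The true eigenvectors will satisfy one of two conditions. Neither is imposed on the fitted matrix $B$, and both are vacuous when $k=0$.

\begin{assumption}[Delocalised frame]\label{a:deloc}
The $u_i$ are deterministic, and $\max_i\|u_i\|_\infty\le N^{-1/2+o(1)}$.
\end{assumption}

\begin{assumption}[Random frame]\label{a:haar}
The orthonormal frame $(u_1,\dots,u_k)$ is uniformly distributed and independent of $W$.
\end{assumption}

\subsection{Results for log-concave noise}
As in \cite{Muk}, let $\psi_\tau(x)=x+\tau^2/x$. This function increases from $2\tau$ to $\infty$ on $[\tau,\infty)$, and $\psi_\tau^{-1}$ denotes its inverse there.

\begin{theorem}\label{thm:lik}
Suppose that $p$ is log-concave. Fix $j\ge1$ and put $c_0=1/500$. Almost surely, the following hold for all large $N$.
\begin{enumerate}
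\item[(a)] Under Assumption~\ref{a:deloc},
\[
 \sum_{i=1}^j\frac{\psi_\tau(\lambda_i\vee\tau)^2}{4\tau^2}-N^{-c_0}\le\frac{\cL_j-\cL_0}{N}\le\sum_{i=1}^j\Big(1+\frac{\lambda_i^2}{4\tau^2}\Big)+N^{-c_0}.
\]
\item[(b)] Under Assumption~\ref{a:haar},
\[
 \bigg|\frac{\cL_j-\cL_0}{N}-\sum_{i=1}^j\frac{\psi_\tau(\lambda_i\vee\tau)^2}{4\tau^2}\bigg|\le N^{-c_0}.
\]
\end{enumerate}
In particular, $(\cL_j-\cL_0)/N\convas j$ when $k=0$.
\end{theorem}

Thus random frames attain the lower bound in (a). We shall see in Section~\ref{sec:sparse} that the upper bound can be attained as well. We have not tried to optimise $c_0$.

\begin{theorem}\label{thm:aic}
Suppose that $p$ is log-concave and that Assumption~\ref{a:haar} holds.
\begin{enumerate}
\item[(a)] If $\gamma<2$, then $\hat k_\gamma\convas q-1$.
\item[(b)] If $\gamma>2$ and no $\lambda_i$ equals $\lambda_\gamma:=\psi_\tau^{-1}(\sqrt{2\gamma}\,\tau)$, then $\hat k_\gamma\convas\#\{i:\lambda_i>\lambda_\gamma\}$.
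\item[(c)] If $\delta_N\to0$ and $\delta_N\gg N^{-c_0}$, then $\hat k_{2+\delta_N}\convas\#\{i:\lambda_i>\tau\}$.
\end{enumerate}
Hence $\hat k_{2+1/\log N}$ is strongly consistent if and only if all $k$ spikes exceed $\tau$.
\end{theorem}

\begin{remark}\label{rem:scale}
For $p(y)\propto e^{-c|y|^\beta}$, $\beta\ge1$, the scale need not be known. Let $n=N(N+1)/2$ and $R_j=\inf_B\sum_{a\le b}c|\sqrt N(X_{ab}-B_{ab})|^\beta$. Up to constants, $\cL_j=-R_j$, while maximising also over the scale gives $-(n/\beta)\log R_j$. Almost surely $R_0=(n/\beta)(1+O(N^{-1/3}))$, and $R_j=R_0-O(N)$ by Theorem~\ref{thm:lik}. So the two versions of $\cL_j-\cL_0$ differ by $O(N^{2/3})$, which affects none of our results.
\end{remark}

\subsection{Failure without log-concavity}

\begin{theorem}\label{thm:fail}
Suppose that $V$ is $C^2$ with $V'$ and $V''$ bounded, and that Assumption~\ref{a:deloc} or \ref{a:haar} holds. Then for every $j\ge0$, almost surely,
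\[
 \liminf_{N\to\infty}\frac{\cL_{j+1}-\cL_j}{N}\ge\kappa .
\]
Consequently, if $\gamma<2\kappa$, then $\hat k_\gamma\convas q-1$, whatever $k$ and the $\lambda_i$ may be.
\end{theorem}

\begin{remark}
No constant penalty works for all such densities. Let $f$ be the standard logistic density and $p(y)=\frac12f(y)+\frac1{2s}f(y/s)$, $0<s<1$. Theorem~\ref{thm:fail} applies. Concavity of the entropy and the bound $p(0)\ge1/(8s)$ give $\kappa\ge2-\log8+\frac12\log(1/s)$, which is unbounded as $s\to0$. On the other hand, $p/f$ is bounded above and below, so $p$ satisfies a Poincar\'e inequality, and Theorem~1 of \cite{Muk} applies to the Gaussian proxy. Here it is the use of the correct likelihood that destroys consistency.
\end{remark}

\begin{remark}
Arbitrarily small departures from log-concavity are enough to invalidate Theorem~\ref{thm:aic}. Take $V(y)=t+\delta(1-e^{-t})+\text{const}$, where $t=\sqrt{y^2+s^2}$ and $\delta>0$. Then $V''\ge-\delta$. At $s=0$, strict concavity on $(0,\infty)$ gives $\kappa>\bE[wV'(w)]=1$. By continuity, $\kappa>1$ for small $s>0$.
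\end{remark}

\subsection{An inequality for log-concave measures}
The upper bounds in Theorem~\ref{thm:lik} rest on the following result.

\begin{proposition}\label{prop:key}
Let $U:\bR^n\to\bR$ be convex, let $\eta$ have density $e^{-U}$, and let $D\in\bR^{n\times r}$. Put $g(t)=U(\eta)-U(\eta-Dt)$. If $\omega\sim\cN(v,I_r)$ is independent of $\eta$, where $v\in\bR^r$ is arbitrary, then
\begin{equation}\label{eq:key}
 \bE\sup_{t\in\bR^r}\big\{g(t)-|t-\omega|^2\big\}\le0 .
\end{equation}
Also, $\bE\exp(\frac12\sup_tg(t))\le2^r$.
\end{proposition}

The exponential bound is standard. Replacing $D$ by $D/s$ in \eqref{eq:key}, with $v=0$, and letting $s\to0$ gives $\bE\sup g\le r$. This is the known inequality between entropy and min-entropy \cite{Fra,BM}, which says in our setting that $\kappa\le1$. We have not found \eqref{eq:key} itself in the literature.

Informally, its role for $k=0$ and $j=1$ is as follows. Call the large coordinates of the fitted vector \emph{hubs}. Given the hubs, each other coordinate $t$ earns $g(t)$ from the hub rows, with a design $D$ over which we have no control. A Gaussian comparison replaces the rest of the noise by a vector of independent $\omega$'s. If the other coordinates have correlation $\varrho$ with this vector, they earn at most $\varrho^2N$ from it. The bound $\bE\sup g\le1$ would give a total of $2N$. Inequality \eqref{eq:key} limits the earnings from the hub rows to $(1-\varrho^2)N$, and so gives a total of $N$.

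\section{Sparse spikes and least absolute deviations}\label{sec:sparse}
If the true eigenvectors are sparse, a fit can follow the signal on its support and copy a row of the noise elsewhere. For $k\ge1$, we measure sparsity by
\[
 s_N:=N^{-1/2}\max_{i\le k}\|u_i\|_1 .
\]
If each $u_i$ has at most $m$ non-zero coordinates, then $s_N\le\sqrt{m/N}$.

\begin{theorem}\label{thm:sparse}
Suppose that $k\ge1$, Assumption~\ref{a:deloc} holds and $s_N\to0$. Fix $j\ge1$.
\begin{enumerate}
\item[(a)] If $V$ is convex and Lipschitz, then almost surely,
\[
 \frac{\cL_j-\cL_0}{N}\ge\sum_{i=1}^j\Big(\kappa+\frac{\lambda_i^2}{4\tau^2}\Big)-O(\sqrt{s_N}).
\]
\item[(b)] If $p$ is the Laplace density of variance $\sigma^2$, then almost surely,
\[
 \frac{\cL_j-\cL_{j-1}}{N}=1+\frac{\lambda_j^2}{2\sigma^2}+O(\sqrt{s_N}).
\]
Hence $\hat k_\gamma$ is strongly consistent for $2<\gamma<2+\lambda_k^2/\sigma^2$. If $\delta_N\to0$ and $\delta_N\gg\sqrt{s_N}$, then $\hat k_{2+\delta_N}$ is strongly consistent for every $\lambda_k>0$.
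\end{enumerate}
\end{theorem}

It is known that a search over sparse vectors detects sparse spikes below the spectral threshold \cite{BMVVX}. The procedure in (b) contains no such constraint. It is plain entrywise $\ell_1$ low-rank approximation, penalised by the number of parameters. For random frames, the same procedure has the threshold $\sigma/\sqrt2$ by Theorem~\ref{thm:aic}. Part (a) also shows that the formula of Theorem~\ref{thm:lik}(b) fails for strong sparse spikes under logistic noise, since there $\kappa>1/2$.

\section{Discussion}\label{sec:conc}
Several questions remain. We do not know whether the penalty $2+\delta_N$ prevents overfitting for every log-concave density and every delocalised frame. For general frames we have only the two bounds of Theorem~\ref{thm:lik}(a), and neither can be improved in that generality. For densities that are not log-concave, Theorem~\ref{thm:fail} bounds the critical penalty from below but does not identify it. The case $\gamma=2$ would require the fluctuations of $\cL_j$, and we have kept $q$ fixed. Finally, our results concern the global maximum of the likelihood. Rank-one $\ell_1$ approximation of general matrices is NP-hard \cite{GV}, and we do not claim that the estimator of Theorem~\ref{thm:sparse} can be computed efficiently.

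\appendix
\section{Proofs}\label{sec:proofs}
\subsection{The inequality for log-concave measures}
We average tangent planes of $U$ along a Langevin path, in the spirit of the convex-analytic treatment of Langevin algorithms in \cite{DMM}.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $\Pi$ be the orthogonal projection onto $(\ker D)^\perp$. Since $g(t)=g(\Pi t)$ and $|t-\omega|\ge|\Pi t-\Pi\omega|$, we may assume that $D$ is injective. Write $\eta=\eta^\perp+D\eta'$, with $\eta^\perp$ orthogonal to the range of $D$. Given $\eta^\perp$, the vector $\eta'$ has density proportional to $y\mapsto e^{-U(\eta^\perp+Dy)}$. By conditioning, we may thus assume that $n=r$ and $D=I_r$.

If $y_*$ minimises $U$, convexity gives
\[
 \bE e^{\frac12\sup g}=\int e^{-(U(y)+U(y_*))/2}\,dy\le\int e^{-U((y+y_*)/2)}\,dy=2^r .
\]
Next let $U_m(z)=\inf_y\{U(y)+m|z-y|^2\}$. Inequality \eqref{eq:key} says that
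\begin{equation}\label{eq:moreau}
 \bE U_1(\eta-\omega)\ge\bE U(\eta).
\end{equation}
Suppose first that $\nabla U$ is Lipschitz. Let $(B_s)$ be a standard Brownian motion independent of $\eta$, and solve
\[
 d\eta_s=-\tfrac12\nabla U(\eta_s)\,ds+dB_s,\qquad\eta_0=\eta .
\]
Each $\eta_s$ has density $e^{-U}$, and so has moments of all orders. We may take $\omega=v-B_1$. Put $z=\eta_0+B_1-v$ and $\xi=\int_0^1\nabla U(\eta_s)\,ds$, so that $z-\xi/2=\eta_1-v$. For every $y$, convexity and completion of the square give
\begin{align*}
 U(y)&\ge\int_0^1\big[U(\eta_s)-\langle\nabla U(\eta_s),\eta_s\rangle\big]\,ds+\langle\xi,y\rangle,\\
 \langle\xi,y\rangle+|z-y|^2&\ge\langle\xi,z\rangle-\tfrac14|\xi|^2=|z|^2-|\eta_1-v|^2 .
\end{align*}
Therefore
\[
 U_1(z)\ge\int_0^1\big[U(\eta_s)-\langle\nabla U(\eta_s),\eta_s\rangle\big]\,ds+|\eta_0-v+B_1|^2-|\eta_1-v|^2 .
\]
Integration by parts gives $\bE\langle\nabla U(\eta_s),\eta_s\rangle=r$. By stationarity and independence, the difference of the two squares also has mean $r$. This proves \eqref{eq:moreau} in the smooth case.

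In general, $U_m$ is convex with Lipschitz gradient, and $c|y|-C\le U_1\le U_m\uparrow U$. Apply the smooth case to the density proportional to $e^{-U_m}$ and use $U_m\le U$. We get
\[
 \int U_me^{-U_m}\le\int\bE[U_1(y-\omega)]\,e^{-U_m(y)}\,dy .
\]
Now $|U_m|e^{-U_m}\le Ce^{-U_1/2}$, and $U_1$ grows at most quadratically. Dominated convergence yields \eqref{eq:moreau}.
\end{proof}

\subsection{Preliminaries}
Log-concavity is not used in this subsection. Dividing $X$ by $\tau$, we assume from now on that $\tau=1$. Constants $c,C$ may depend on $p$, $j$ and the $\lambda_i$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-m})$ for every $m$. By the Borel--Cantelli lemma, it suffices to prove our bounds w.o.p. A uniformly random frame satisfies $\max_i\|u_i\|_\infty\le N^{-1/2}\log N$ w.o.p., and under Assumption~\ref{a:haar} we work on this event. We fix
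\[
 \eps=1/100,\qquad\Delta_N=N^{1-\eps/4}=o(N^{1-c_0}).
\]

Let $\Theta=\sqrt NA$ and $Y=\sqrt NX=\Theta+W$. Then $\max|\Theta_{ab}|\le N^{-1/2+o(1)}$ and $\|\Theta\|_F^2\le CN$. For $x\in\bR^{N\times j}$ with rows $x_a\in\bR^j$, put
\[
 \theta_{ab}=\frac{\langle x_a,x_b\rangle}{\sqrt N},\qquad L(x)=\sum_{a\le b}\big[V(Y_{ab})-V(Y_{ab}-\theta_{ab})\big].
\]
Writing $B=xx^\top/N$, we see that $\cL_j-\cL_0=\sup_xL(x)$.

Let $\bar V=1+V-V(0)$. Assumption~\ref{a:noise} and Gr\"onwall's inequality give
\begin{equation}\label{eq:V}
 |V(y+s)-V(y)|\le C|s|\bar V(y)\ \ (|s|\le1),\qquad\bar V(y)\ge c|y|,\qquad\bE e^{\bar V(w)/2}<\infty .
\end{equation}
In particular, $\max\bar V(Y_{ab})\le\log^2N$ w.o.p.

We use the grid $\cG=\{t\in N^{-8}\mathbb Z^j:|t|\le N^2\}$, which has at most $N^C$ points. Rounding to the grid is always towards zero. A \emph{hub configuration} is a pair $h=(H,(x_a)_{a\in H})$, with $H\subset\{1,\dots,N\}$, $|H|\le N^{1-\eps}$ and $x_a\in\cG$. There are at most $\exp(N^{1-\eps+o(1)})$ of them. Let $\bP_0$ be the law under which $Y$ is distributed as $W$ and is independent of the frame and of any auxiliary variables.

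\begin{lemma}\label{lem:change}
Consider events determined by $Y$, the frame, and auxiliary variables that are, jointly with the frame, independent of $W$.
\begin{enumerate}
\item[(a)] An event of $\bP_0$-probability at most $e^{-N\log N}$ fails w.o.p.
\item[(b)] Suppose that to each hub configuration we attach at most $N^C$ events. Suppose that each involves $Y$ only through the rows in $H$, and has $\bP_0$-probability at most $\exp(-N^{1-\eps/2-o(1)})$, uniformly. Then w.o.p.\ none of these events occurs.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:V}, for small $s$,
\[
 \bE\Big(\frac{p(w-s)}{p(w)}\Big)^2=1+\bE\big(e^{V(w)-V(w-s)}-1\big)^2\le e^{Cs^2}.
\]
Let an event $\mathcal E$ involve only a set of entries over which $\sum\Theta_{ab}^2\le m$. The Cauchy--Schwarz inequality gives $\bP(\mathcal E)\le e^{Cm}\bP_0(\mathcal E)^{1/2}$. Take $m=CN$ for (a). For (b), take $m=N^{1-\eps+o(1)}$ and apply a union bound.
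\end{proof}

\begin{lemma}\label{lem:apriori}
W.o.p., $\cL_j-\cL_0\le1+\max_{x\in\cG^N}L(x)$, and every $x\in\cG^N$ with $L(x)\ge0$ satisfies
\begin{equation}\label{eq:apriori}
 \sum_{a,b}(\theta_{ab}^2\wedge1)\le CN\log N,\qquad\sum_a\big(|x_a|^2\wedge\sqrt N\big)\le N\log N .
\end{equation}
\end{lemma}
\begin{proof}
As $L(0)=0$, only points with $L(x)\ge0$ matter. For these, $\sum_{a\le b}\bar V(Y_{ab}-\theta_{ab})\le\sum_{a\le b}\bar V(Y_{ab})\le N^3$. The diagonal terms and \eqref{eq:V} then give $|x_a|\le N^2$. Rounding changes each $\theta_{ab}$ by $O(N^{-6})$, and hence changes $L$ by $o(1)$. This proves the first claim.

Since $p$ is even and unimodal, the total variation distance between $p$ and $p(\cdot-s)$ is $d(s)=\bP(|w|\le|s|/2)\ge c(|s|\wedge1)$. Their Hellinger affinity is at most $\sqrt{1-d(s)^2}$. So
\[
 \bP_0(L(x)\ge0)\le\bE_0e^{L(x)/2}\le\exp\Big(-c\sum_{a,b}(\theta_{ab}^2\wedge1)\Big).
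\]
A union bound over $\cG^N$ and Lemma~\ref{lem:change}(a) give the first bound in \eqref{eq:apriori}.

Partition $\bR^j$ into finitely many cones, on each of which $\langle s,t\rangle\ge|s||t|/2$. Let $n_a=|x_a|^2\wedge\sqrt N$. If $x_a$ and $x_b$ lie in the same cone, then $\theta_{ab}^2\wedge1\ge n_an_b/(4N)$. So the sum of the $n_a$ over each cone is at most $CN\sqrt{\log N}$, and the second bound follows.
\end{proof}

\subsection{Delocalised fits}
In this subsection and the next, $V$ is convex. Let
\[
 \cK=\big\{x\in\cG^N:\max_a|x_a|\le N^\eps,\ \|x\|_F^2\le N\log N\big\},\qquad Q_x=x^\top x/N .
\]
For $a\ne b$, let $\sqrt NS_{ab}$ be $V'(W_{ab})\mathbf 1\{|V'(W_{ab})|\le\log^2N\}$ divided by its standard deviation, and let $S_{aa}=0$. The variables $\sqrt NS_{ab}$ are symmetric, have bounded third absolute moments, and are at most $2\log^2N$ in absolute value. The truncation has no effect w.o.p., and the standard deviation is $1+O(N^{-10})$.

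\begin{lemma}\label{lem:quad}
W.o.p., uniformly over $x\in\cK$,
\[
 L(x)=\tfrac12\tr x^\top(A+S)x-\tfrac N4\|Q_x\|_F^2+O(N^{1-\eps}).
\]
\end{lemma}
\begin{proof}
Condition on the frame. Let $\rho_w(s)=V(w-s)-V(w)+sV'(w)$. For $|s|\le1$ we have $0\le\rho_w(s)\le C|s|\bar V(w)$. The variable $\zeta=sV'(w)-\rho_w(s)$ satisfies $\bE e^\zeta=1$. Expanding the exponential and using $\bE V'(w)=0$, we get, as $s\to0$,
\[
 \bE\rho_w(s)=\tfrac12\bE\zeta^2+O(|s|^3)=O(s^2).
\]
By the Cauchy--Schwarz inequality, when $|s|$ and $|\mu s|$ are small enough,
\begin{equation}\label{eq:rho}
 \bE\big[\rho_w(s)^2e^{|\mu|\rho_w(s)}\big]\le\big(\bE\rho_w(s)\big)^{1/2}\big(\bE[\rho_w(s)^3e^{2|\mu|\rho_w(s)}]\big)^{1/2}\le C|s|^{5/2}.
\end{equation}
Since $\bE V'(w)^2=1$, the last two displays give
\[
 \bE\rho_w(s)=\tfrac12s^2+O(|s|^{9/4}),\qquad\bE e^{\mu(\rho_w(s)-\bE\rho_w(s))}\le e^{C\mu^2|s|^{5/2}}.
\]
The $(a,b)$ term of $L(x)$ equals
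\[
 \theta_{ab}V'(W_{ab})+\rho_{W_{ab}}(-\Theta_{ab})-\rho_{W_{ab}}(\theta_{ab}-\Theta_{ab}),
\]
and both arguments of $\rho$ are at most $s_0=2N^{-1/2+2\eps}$ in absolute value. Take $\mu=\pm N^{2\eps}$ in Chernoff's bound. Each of the two sums of $\rho$-terms is then within $N^{1-\eps}$ of its mean, except with probability $2\exp(-N^{1+\eps}+CN^{0.84})$. This allows a union bound over $\cK$. As $N^2s_0^{9/4}=O(N^{0.92})$, we obtain
\[
 L(x)=\sum_{a\le b}\big[\theta_{ab}V'(W_{ab})+\theta_{ab}\Theta_{ab}-\tfrac12\theta_{ab}^2\big]+O(N^{1-\eps}).
\]
The diagonal contributes $O(Ns_0\log^2N)$, and the lemma follows.
\end{proof}

Let $G$ be a GOE matrix with off-diagonal variance $1/N$. Let $Z$ be an $N\times j$ standard Gaussian matrix. Both are independent of everything else. The next lemma combines Lindeberg's method, as in \cite{Cha}, with a Gaussian comparison of the kind used in \cite{MR}.

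\begin{lemma}\label{lem:compare}
For a non-empty set $\cT\subset\cK$ and a deterministic $f:\cT\to\bR$, put $m(S)=\max_{x\in\cT}\{\frac12\tr x^\top Sx+f(x)\}$.
\begin{enumerate}
\item[(a)] Uniformly in $\cT$ and $f$, $\bP(|m(S)-\bE m(G)|>\Delta_N)\le\exp(-N^{1-\eps/2-o(1)})$.
\item[(b)] If $Q_x=Q$ for all $x\in\cT$, then $\bE m(G)\le\bE\max_{x\in\cT}\{\tr(Q^{1/2}Z^\top x)+f(x)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Talagrand's inequality \cite{Tal}, a convex $K$-Lipschitz function of independent variables in $[-b,b]$ deviates from its mean by more than $t$ with probability at most $C\exp(-ct^2/(Kb)^2)$. As a function of $(\sqrt NS_{ab})_{a<b}$, $m$ is convex, and we can take $K=\sqrt N\log N$ and $b=2\log^2N$. It remains to show that $\bE m(S)-\bE m(G)=o(\Delta_N)$.

Deleting the diagonal of $G$ changes $\bE m(G)$ by $O(N^{1/2+2\eps})$. Replace the maximum by $\beta^{-1}\log\sum_{x\in\cT}e^{\beta(\cdots)}$ with $\beta=N^{0.1}$. This costs at most $\beta^{-1}\log|\cK|=O(N^{0.9}\log N)$. The third derivative of the new function in $\sqrt NS_{ab}$ is $\beta^2$ times a third central moment of $\theta_{ab}$, and so is $O(\beta^2s_0^3)$. Exchanging the entries for Gaussian ones, one at a time, thus changes its mean by $O(N^2\beta^2s_0^3)=O(N^{0.76})$.

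(b) For $x,y\in\cT$, let $J=x^\top y/N$. The increments of the two Gaussian processes between $x$ and $y$ have variances
\[
 \frac{\|xx^\top-yy^\top\|_F^2}{2N}=N(\|Q\|_F^2-\|J\|_F^2),\qquad\|(x-y)Q^{1/2}\|_F^2=2N(\|Q\|_F^2-\tr QJ).
\]
The second exceeds the first by $N\|Q-J\|_F^2$, and the processes have the same mean $f$. The Sudakov--Fernique inequality \cite[Theorem~2.2.3]{AT} gives the claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:lik}]
Condition on the frame. Take $\cT=\cK$ and $f(x)=\frac12\tr x^\top Ax-\frac N4\|Q_x\|_F^2$. Lemmas~\ref{lem:quad} and \ref{lem:compare}(a) give $\cL_j-\cL_0\ge\bE m(G)-2\Delta_N$ w.o.p.

Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $A+G$, with unit eigenvectors $v_i$. For fixed $i$, w.o.p.,
\[
 \ell_i\ge\psi_1(\lambda_i\vee1)-N^{-1/3}.
\]
For $\lambda_i>1$, this is the outlier estimate of \cite[Theorem~2.7]{KY}, applied after deleting the spikes that are at most $1$; the deletion can only lower $\ell_i$. For $\lambda_i\le1$, it follows from $A\succeq0$ and the rigidity of the edge eigenvalues of $G$ \cite{EYY}.

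The law of $A+G$ is invariant under rotations fixing $u_1,\dots,u_k$. So the component of $v_i$ orthogonal to these vectors has, up to sign, a uniformly distributed direction. Hence $\|v_i\|_\infty\le N^{-1/2+o(1)}$ w.o.p. The matrix with columns $\sqrt{N\ell_i}\,v_i$, $i\le j$, therefore lies in $\cK$ after rounding. It shows that $m(G)\ge\frac N4\sum_{i\le j}\ell_i^2-1$ w.o.p. Since always $m(G)\ge0$, we get $\bE m(G)\ge\frac N4\sum_{i\le j}\psi_1(\lambda_i\vee1)^2-O(N^{2/3})$.
\end{proof}

\subsection{Arbitrary fits}
Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. We need one matrix inequality.

\begin{lemma}\label{lem:algebra}
If $R\in\bR^{r\times r}$ and $M\in\bR^{k\times r}$ satisfy $R^\top R+M^\top M\preceq I_r$, then
\[
 \|R+\tfrac12M^\top\Lambda M\|_F^2+r-\|R\|_F^2-\|M\|_F^2\le\frac14\sum_{i=1}^r\psi_1(\lambda_i\vee1)^2 .
\]
\end{lemma}
\begin{proof}
With $B=MM^\top$, the left side equals $r+\tr(RM^\top\Lambda M)+\frac14\tr[(B\Lambda)^2]-\tr B$. By the hypothesis,
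\[
 2\tr(RM^\top\Lambda M)\le\|M\|_F^2+\|RM^\top\Lambda\|_F^2\le\tr B+\tr[\Lambda(B-B^2)\Lambda].
\]
Also, $\tr(\Lambda B^2\Lambda)=\|B\Lambda\|_F^2\ge\tr[(B\Lambda)^2]$. With $E=\Lambda^{1/2}B\Lambda^{1/2}$, the left side is therefore at most
\[
 r+\tfrac12\tr[E(\Lambda-\Lambda^{-1})]-\tfrac14\tr E^2 .
\]
The matrix $E$ is positive semi-definite of rank at most $r$. Let $e_1\ge e_2\ge\cdots$ be its eigenvalues. By von Neumann's trace inequality, the last expression is at most
\[
 r+\sum_{i\le r\wedge k}\Big[\frac{e_i}2(\lambda_i-\lambda_i^{-1})-\frac{e_i^2}4\Big]\le r+\frac14\sum_{i\le r\wedge k}(\lambda_i-\lambda_i^{-1})_+^2 .
\]
This equals the right side, because $4+(\lambda-\lambda^{-1})_+^2=\psi_1(\lambda\vee1)^2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:lik}]
\emph{Step 1: separating the hubs.} For a hub configuration $h$, let $L_h$ be the sum of the terms of $L$ with $a,b\in H$. For $b\notin H$, let
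\[
 g_b^h(t)=\sum_{a\in H}\big[V(Y_{ab})-V(Y_{ab}-\langle x_a,t\rangle/\sqrt N)\big].
\]
Let $\cK_H$ consist of the elements of $\cK$ whose rows in $H$ vanish.

Suppose that $x$ maximises $L$ over $\cG^N$. Put $H=\{a:|x_a|>N^\eps\}$, and let $\tilde x$ be $x$ with the rows in $H$ set to zero. By \eqref{eq:apriori}, $|H|\le N^{1-\eps}$ and $\tilde x\in\cK_H$. Moreover,
\begin{equation}\label{eq:split}
 L(x)=L_h+\sum_{b\notin H}g_b^h(x_b)+L(\tilde x).
\end{equation}
Since $\bE_0e^{L_h}=1$, Markov's inequality and Lemma~\ref{lem:change}(b) give $\max_hL_h\le\Delta_N$ w.o.p. For $x\in\cK_H$, define
\[
 f_h(x)=\tfrac12\tr x^\top Ax-\tfrac N4\|Q_x\|_F^2+\sum_{b\notin H}g_b^h(x_b).
\]
By Lemmas~\ref{lem:apriori} and \ref{lem:quad}, w.o.p.,
\[
 \cL_j-\cL_0\le\max_h\max_{x\in\cK_H}\big\{\tfrac12\tr x^\top Sx+f_h(x)\big\}+2\Delta_N .
\]

\emph{Step 2: Gaussian comparison.} Because $x$ lies on a grid, $Q_x$ takes at most $N^C$ values on $\cK$. Fix $h$ and one such value $Q$. On $\cK_H$, the form $\tr x^\top Sx$ involves only the $W_{ab}$ with $a,b\notin H$, and these are independent of $f_h$. So Lemma~\ref{lem:compare} applies conditionally on $f_h$, with $\cT=\{x\in\cK_H:Q_x=Q\}$. Its error probability allows a union bound over $(h,Q)$. Put
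\[
 \Psi=\max_h\max_{x\in\cK_H}\Psi_h(x),\qquad\Psi_h(x)=\tr(Q_x^{1/2}Z^\top x)+f_h(x).
\]
We obtain $\cL_j-\cL_0\le\bE_Z\Psi+3\Delta_N$ w.o.p. As a function of $Z$, $\Psi$ is Lipschitz with constant $\max_{\cK}\|xQ_x^{1/2}\|_F\le\sqrt N\log N$. By Gaussian concentration, w.o.p.,
\begin{equation}\label{eq:Psi}
 \cL_j-\cL_0\le\Psi+4\Delta_N .
\end{equation}

\emph{Step 3: normalisation.} Under Assumption~\ref{a:deloc}, let $\Xi=\sqrt N(u_1,\dots,u_k)$. Under Assumption~\ref{a:haar}, realise the frame as $\Xi(\Xi^\top\Xi)^{-1/2}$, with $\Xi$ an $N\times k$ standard Gaussian matrix. In both cases, w.o.p.,
\begin{equation}\label{eq:gram}
 \big\|N^{-1}(Z,\Xi)^\top(Z,\Xi)-I\big\|_\op\le N^{-1/3},\qquad\|A-N^{-1}\Xi\Lambda\Xi^\top\|_\op\le N^{-1/3}.
\end{equation}
As $\Psi_h(0)=0$, we need only consider $Q\ne0$. For each such $Q$, of rank $r\le j$, fix a decomposition $Q=O\Gamma O^\top$, where $O^\top O=I_r$ and $\Gamma$ is a positive diagonal $r\times r$ matrix. For $x$ with $Q_x=Q$, put
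\[
 T=xO\Gamma^{-1/2},\qquad R=(ZO)^\top T/N,\qquad M=\Xi^\top T/N .
\]
Then $T^\top T=NI_r$, and the rows $t_b$ of $T$ satisfy $x_b=O\Gamma^{1/2}t_b$. Writing $J=R+\frac12M^\top\Lambda M$, we have
\begin{align}
 \frac{\Psi_h(x)}N&=\tr(\Gamma J)-\frac14\|\Gamma\|_F^2+\frac1N\sum_{b\notin H}g_b^h(x_b)+O(N^{-1/4})\nonumber\\
 &\le\|J\|_F^2+\frac1N\sum_{b\notin H}g_b^h(x_b)+O(N^{-1/4}).\label{eq:bulk}
\end{align}

\emph{Step 4: the hub rows.} Call an $N\times r$ matrix $\Omega$ \emph{admissible} if
\begin{itemize}
\item under Assumption~\ref{a:deloc}, $\Omega=ZO+\Xi P$ with $P\in\bR^{k\times r}$ and $\|P\|_\op\le\lambda_1$;
\item under Assumption~\ref{a:haar}, $\Omega=(ZO,\Xi)P$ with $P\in\bR^{(r+k)\times r}$ and $P^\top P=I_r$.
\end{itemize}
We claim that w.o.p., for all $h$, all non-zero $x\in\cK_H$ and all admissible $\Omega$,
\begin{equation}\label{eq:hub}
 \frac1N\sum_{b\notin H}g_b^h(x_b)\le\frac{\|\Omega\|_F^2}N-\Big\|\frac{\Omega^\top T}N\Big\|_F^2+\frac{2\Delta_N}N .
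\end{equation}
Fix $h$, $Q$, $P$ and an invertible $r\times r$ matrix $\Phi$. The rows $\omega_b$ of $\Omega$ are independent Gaussian vectors, with covariance $I_r$ and means of norm at most $N^{o(1)}$. Under $\bP_0$, the variables
\[
 \zeta_b=\sup_{t\in\bR^r}\big\{g_b^h(O\Gamma^{1/2}t)-|\Phi^\top t-\omega_b|^2\big\},\qquad b\notin H,
\]
are independent. Take $\Phi^\top t$ as the new variable, and apply Proposition~\ref{prop:key} with $\eta=(Y_{ab})_{a\in H}$ and $U(y)=\sum_{a\in H}V(y_a)$. This gives $\bE_0\zeta_b\le0$. Also, $-|\omega_b|^2\le\zeta_b\le\sup g_b^h$. By the exponential bound in the proposition, the $\zeta_b$ have sub-exponential norm at most $N^{o(1)}$, uniformly in all our choices. Bernstein's inequality gives
\[
 \bP_0\Big(\sum_{b\notin H}\zeta_b>\Delta_N\Big)\le\exp(-N^{1-\eps/2-o(1)}).
\]
Now let $P$ range over an $N^{-1}$-net of its domain. Let $\Phi$ range over an $N^{-1}$-net, made of invertible matrices, of a ball of large constant radius. Both nets can be taken of size at most $N^C$. By Lemma~\ref{lem:change}(b), w.o.p.,
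\[
 \sum_{b\notin H}g_b^h(x_b)\le\|T\Phi-\Omega\|_F^2+\Delta_N
\]
for all $h$, all $x$ and all net points. By \eqref{eq:gram}, $\|(Z,\Xi)\|_F=O(\sqrt N)$, and $\|T\|_F=\sqrt{rN}$. So the bound extends to all $P$, and to all $\Phi$ in the ball, at a cost of $O(1)$. The choice $\Phi=T^\top\Omega/N$, which is bounded, gives \eqref{eq:hub}.

\emph{Step 5: the choice of $\Omega$.} Under Assumption~\ref{a:deloc}, we have $\|M\|_\op\le1$. Take $P=\frac12\Lambda M$, so that $\Omega^\top T/N=J$. Combining \eqref{eq:gram}, \eqref{eq:bulk} and \eqref{eq:hub},
\[
 \frac{\Psi_h(x)}N\le r+\frac14\|\Lambda M\|_F^2+O(\Delta_N/N).
\]
Since $MM^\top\preceq I_k$ has rank at most $r$, we have $\|\Lambda M\|_F^2\le\sum_{i\le r}\lambda_i^2$. With \eqref{eq:Psi} and $r\le j$, this proves the upper bound in (a).

Under Assumption~\ref{a:haar}, choose $P$ whose range contains the $r$ columns of $\binom RM$. Then $\|\Omega^\top T/N\|_F^2=\|R\|_F^2+\|M\|_F^2$, and the same three displays give
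\[
 \frac{\Psi_h(x)}N\le\|J\|_F^2+r-\|R\|_F^2-\|M\|_F^2+O(\Delta_N/N).
\]
By \eqref{eq:gram}, $R^\top R+M^\top M\preceq(1+N^{-1/3})I_r$. Dividing $R$ and $M$ by $(1+N^{-1/3})^{1/2}$ changes the right side by $O(N^{-1/3})$. Lemma~\ref{lem:algebra} and \eqref{eq:Psi} now prove the upper bound in (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aic}]
By Theorem~\ref{thm:lik}(b), almost surely, for $1\le j<q$ and bounded $\gamma$,
\[
 \frac1N\big(\gaic{\gamma}_j-\gaic{\gamma}_{j-1}\big)=\gamma-\frac12\psi_1(\lambda_j\vee1)^2+O(N^{-c_0}).
\]
The quantity $\frac12\psi_1(\lambda_j\vee1)^2$ is non-increasing in $j$. It exceeds $2$ if $\lambda_j>1$, and equals $2$ otherwise. In (a), all increments are thus eventually negative. In (b), they are eventually negative when $\lambda_j>\lambda_\gamma$, and positive otherwise. In (c), they are eventually negative when $\lambda_j>1$, and equal to $\delta_N(1+o(1))$ otherwise.
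\end{proof}

\subsection{Fits that copy a row}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $x$ maximise $L$ over $\cG^N$ at rank $j$, and let $e_{ab}=Y_{ab}-\theta_{ab}$ be its residuals. For $j=0$, take $e=Y$. By Lemma~\ref{lem:apriori}, for any fixed bounded Lipschitz function $\phi$, w.o.p.,
\begin{equation}\label{eq:resid}
 \sum_{a,b}\big(\phi(e_{ab})-\phi(W_{ab})\big)^2\le C_\phi N\log N .
\end{equation}
The symmetric matrix $(V'(W_{ab}))$ has independent, bounded, centred entries, so its operator norm is $O(\sqrt N)$ w.o.p. Taking $\phi=V'$, we get $\|(V'(e_{ab}))\|_\op=O(\sqrt{N\log N})$.

Fix $K>0$, let $\chi(t)=(-K)\vee(t\wedge K)$, and let $\phi_K(t)=V(t)-V(t-\chi(t))$. This function is bounded and Lipschitz. By \eqref{eq:resid} and Hoeffding's inequality, $\sum_{a\ne b}\phi_K(e_{ab})=N^2(\bE\phi_K(w)+o(1))$ w.o.p. So some row $a$ satisfies
\[
 \sum_{b\ne a}\phi_K(e_{ab})\ge N(\bE\phi_K(w)-o(1)).
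\]
Append to $x$ the column $y$ with $y_a=N^{2/3}$ and $y_b=N^{-1/6}\chi(e_{ab})$ for $b\ne a$. The off-diagonal entries of row $a$ increase $L$ by exactly $\sum_{b\ne a}\phi_K(e_{ab})$. The entry $(a,a)$ changes $L$ by $O(N^{5/6})$, as $V$ is Lipschitz. Let $y'=(y_b)_{b\ne a}$, so that $|y'|^2\le K^2N^{2/3}$. By Taylor's formula, the remaining entries change $L$ by at most
\[
 C\big(\|(V'(e_{bc}))\|_\op+1\big)\frac{|y'|^2}{\sqrt N}+C\frac{|y'|^4}N=o(N).
\]
Since $L(x)\ge\cL_j-\cL_0-1$, we conclude that $\liminf(\cL_{j+1}-\cL_j)/N\ge\bE\phi_K(w)$ almost surely. As $K\to\infty$, $\phi_K\uparrow V-V(0)$, and so $\bE\phi_K(w)\uparrow\kappa$. If $\gamma<2\kappa$, the scores are therefore eventually strictly decreasing in $j<q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(a) Since $\|u_i\|_1\|u_i\|_\infty\ge1$, we have $s_N\ge N^{-o(1)}$. Thus $\alpha:=s_N^{-1/2}=N^{o(1)}$, and any error $O(N^{1-c})$ is $O(N/\alpha)$. Let $x^*\in\bR^{N\times j}$ have columns $\sqrt{N\lambda_i}\,u_i$, taken to be zero for $i>k$. Let $H=\{1,\dots,j\}$. For $a\in H$, let $x_a$ be $\alpha\sqrt N$ times the $a$-th basis vector of $\bR^j$. For $b>j$, let
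\[
 x_b=x_b^*+\alpha^{-1}(Y_{1b},\dots,Y_{jb})^\top,
\]
rounded to the grid. We estimate the three terms of the identity \eqref{eq:split}.

As $V$ is Lipschitz, $L_h=O(\alpha^2\sqrt N)$. For $a\le j<b$, the residual $Y_{ab}-\theta_{ab}$ equals $-\alpha x^*_{ba}+O(N^{-7})$. Since $\sum_{a,b}|x^*_{ba}|\le CNs_N$, Bernstein's inequality gives, w.o.p.,
\[
 \sum_{b>j}g_b^h(x_b)\ge\sum_{a\le j<b}\big[V(Y_{ab})-V(0)\big]-C\alpha Ns_N=jN\kappa-O(N/\alpha).
\]
Finally, w.o.p., $\tilde x\in\cK$ and $\|\tilde x-x^*\|_F\le C\sqrt N/\alpha$. Also, w.o.p., $\|S\|_\op\le C$ by \cite[Corollary~3.12]{BvH}, and $|u_i^\top Su_i|\le N^{-1/3}$ by Hoeffding's inequality. Lemma~\ref{lem:quad} then gives
\[
 L(\tilde x)=\tfrac12\tr x^{*\top}Ax^*-\tfrac N4\|Q_{x^*}\|_F^2+O(N/\alpha)=\frac N4\sum_{i\le j}\lambda_i^2+O(N/\alpha).
\]
Adding the three terms proves (a).

(b) For the Laplace law, $\kappa=1$ and $\sigma^2=2\tau^2$. So (a) matches the upper bound of Theorem~\ref{thm:lik}(a), and taking differences gives the formula for $\cL_j-\cL_{j-1}$. Therefore
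\[
 \frac1N\big(\gaic{\gamma}_j-\gaic{\gamma}_{j-1}\big)=\gamma-2-\frac{\lambda_j^2}{\sigma^2}+O(\sqrt{s_N}).
\]
For either choice of penalty in the statement, this is eventually negative for $j\le k$ and positive for $j>k$.
\end{proof}

\end{document}
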